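# Continuation of Nesterov's Smoothing at the Rate $1/k^4$ for Regression with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

Hadj-Selem et al. [9, Theorem 3] bound by $O(1/\varepsilon)$ the number of iterations that their solver, CONESTA, needs for regression with ridge, $\ell_1$ and isotropic total variation (TV) penalties. Methods that exploit the ridge term need $O(\varepsilon^{-1/2})$ iterations. To our knowledge, this is the best published bound at a nearly linear cost per iteration. We lower it to $\widetilde O(\varepsilon^{-1/4})$. The square root applies to the whole precision-dependent term, including its dependence on the number of voxels.

Section 1 states the problem and the result. Section 2 gives the definitions and reviews existing solvers. Section 3 contains the proofs: (i) for the gap of the smoothed problem; (ii) for the inner solver; (iii) for the convergence rate of the continuation. Section 4 describes the implementation and counts its operations.

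## 1. Introduction

We minimize, over $\beta\in\mathbb R^P$,
$$
f(\beta)=\underbrace{\mathcal L(\beta)+\tfrac\lambda2\|\beta\|^2}_{g(\beta)}+\underbrace{\kappa\|\beta\|_1+\gamma\sum_G\|A_G\beta\|}_{\sum_{i=1}^m\|A_i\beta\|},
\tag{1}
$$
where $\|\cdot\|$ is the Euclidean norm and the matrices $A_i$ absorb the weights $\kappa$ and $\gamma$. Let $\beta^*$ be a minimizer and $f^*=f(\beta^*)$. We make two assumptions.

**(A1)** The loss $\mathcal L$ is convex and non-negative, and $\nabla g$ is $L$-Lipschitz. Unless stated otherwise, $\lambda>0$.

**(A2)** Put $\beta_{P+1}=0$. Every row $e$ of every $A_i$ has the form $\beta\mapsto\omega_e(\beta_a-\beta_b)$, with $a\ne b$ in $\{1,\dots,P+1\}$ and $0<|\omega_e|\le\Gamma$. Each $A_i$ has between $1$ and $d$ rows, and each of $\beta_1,\dots,\beta_P$ occurs in at most $d$ rows. In particular, $m\le dP$.

The $\ell_1$ and TV penalties on any 3D brain mask satisfy (A2) with $d=7$ and $\Gamma=\max(\kappa,\gamma)$. The assumption also covers TV on graphs of bounded degree, and group lasso with bounded group sizes and overlaps.

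We regard $d$ as a constant, and $\widetilde O$ hides powers of $\log\big(2+P+f(0)/\varepsilon+\Gamma^2/(\lambda\varepsilon)\big)$. Real arithmetic, $\sqrt{\cdot}$, $\exp$, $\log$ and uniform random numbers have unit cost.

Write $Z=\Gamma^2P/(\lambda\varepsilon)$. For TV with $\kappa=O(\gamma)$, the costs of reaching $f(\beta)-f^*\le\varepsilon$ compare as follows, up to logarithmic factors. The first row shows only the dependence on $\varepsilon$.

| Solver | Evaluations of $\nabla g$ | Other operations, divided by $P$ |
|---|---|---|
| CONESTA [9] | $1/\varepsilon$ | $1/\varepsilon$ |
| Smoothing with restarts [1, 22] | $\sqrt{L/\lambda}+Z^{1/2}$ | $\sqrt{L/\lambda}+Z^{1/2}$ |
| Gradient sliding [12] | $\sqrt{L/\lambda}$ | $\sqrt{L/\lambda}+Z^{1/2}$ |
| **Theorem 3** | $\sqrt{L/\lambda}$ | $\sqrt{L/\lambda}+Z^{1/4}$ |

Thus, after an initial phase of $\widetilde O(\sqrt{L/\lambda})$ iterations, the work of $k$ CONESTA iterations gives the error $\widetilde O(\Gamma^2P/(\lambda k^4))$.

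The improvement has a price. Our solver is randomized and needs (A2), whereas [9] allows any linear operator. It smooths the $\ell_1$ term too, so its output is not exactly sparse. Its precision is guaranteed in advance rather than by a computed duality gap. The logarithmic factors are large, and we make no claim about practical speed or about the optimality of the exponent $1/4$.

## 2. Background

### 2.1. Definitions

#### 2.1.1. Variational form of the penalty

For $t>0$ and $w\in(0,\infty)^m$, let
$$
\ell(x,t)=\frac{\|x\|^2}{2t}+\frac t2,\qquad U(\beta,w)=g(\beta)+\sum_i\ell(A_i\beta,w_i).
$$
The function $\ell$ is jointly convex and $\ell(x,t)\ge\|x\|$. Hence $U(\beta,w)\ge f(\beta)$. This is the usual majorant of reweighted least squares.

#### 2.1.2. Congestion approximator

Consider a connected undirected graph with edge capacities $c_e$. For a vertex set $C$, let $n_C$ be the total capacity of the edges that leave $C$.

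**Definition 1.** A family $\mathcal C$ of vertex sets is a *$\Lambda$-congestion approximator* if:

- each vertex lies in at most $\Lambda$ of the sets;
- every zero-sum demand vector $y$ with $|\sum_{j\in C}y_j|\le n_C$ for all $C\in\mathcal C$ is the divergence of a flow of magnitude at most $\Lambda c_e$ on each edge $e$.

We use one external result, due to Li, Rao and Wang [13]. Earlier constructions are in [17, 18].

**Fact.** *For a graph with $n$ vertices, $E$ edges and integer capacities in $[1,W]$, a $\mathrm{polylog}(nW)$-congestion approximator can be computed, with high probability, in time $E\,\mathrm{polylog}(nW)$.*

The failure probability can be brought below any $p$ by attaching $\mathrm{poly}(1/p)$ pendant vertices and deleting them from the sets afterwards. We only need $1/p=\widetilde O(1)$.

### 2.2. State-of-the-art solvers

#### 2.2.1. Smoothing and continuation

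Nesterov's smoothing [14] was applied to structured penalties in [3]. With $R=\|\beta^*\|$ and a start at zero, statement (iii) of [9, Theorem 3] gives
$$
\frac{2\gamma\|A\|\sqrt P\,R}{\varepsilon}+\frac{\sqrt{2L}\,R}{\sqrt\varepsilon}
\tag{2}
$$
iterations, where $A$ is the TV operator. Statement (iv) gives $O(1/\varepsilon)$ for the continuation when the minimizer is unique. Under strong convexity, suitable restarts improve this to $\widetilde O(\varepsilon^{-1/2})$ [1, 22]. These methods use the same smoothing parameter for all groups.

#### 2.2.2. Primal-dual and sliding methods

The accelerated primal-dual method [2] has rate $1/k^2$ when $\lambda>0$. Gradient sliding [12] separates the cost of the loss from that of the penalty. The order $\varepsilon^{-1/2}$ is optimal for first-order methods that see a general operator only through matrix-vector products [16]. Our solver is outside that model, because it reads the graph behind (A2).

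#### 2.2.3. Graph algorithms

Anisotropic TV denoising reduces to parametric minimum cuts [10], and we claim no improvement in that case. The reduction does not apply to isotropic TV. For isotropic denoising, Chin et al. [4] reach relative precision $\delta$ in time $\widetilde O(P^{4/3}\delta^{-8/3})$.

#### 2.2.4. Interior-point methods

These methods depend logarithmically on $1/\varepsilon$ [8], but their known costs are superlinear in $P$. Even for linear programs, the bound of [5] is $P^{3/2}$ on 2D grids and $P^{11/6}$ on 3D grids. The recent solver of Jiang, Kyng and Zöcklein [11] takes matrix multiplication time.

#### 2.2.5. Ingredients taken from earlier work

The second condition of Definition 2 below is a form of the classical $\ell_1$ stability of the central path [21]. In [11], that stability is exploited by non-accelerated coordinate mirror descent with state-dependent sampling.

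Preconditioning by congestion approximators is due to Sherman [20]. Accelerated coordinate descent is due to Nesterov [15], and acceleration driven by Poisson clocks to Even et al. [6]. We also use the hyperbolic mirror map [7] and unbiased random truncation [19].

The new step is an accelerated method in which each cluster of voxels sets its own clock rate. Its work on the penalty is governed by an $\ell_1$ distance to the solution, and the continuation keeps that distance bounded.

## 3. Proofs

Throughout, $p\in(0,1/2]$ is a parameter, which is fixed in Section 3.3.

### 3.1. Gap of the smoothed problem (Theorem 1)

**Definition 2.** Let $\mu=p\varepsilon/m$. A pair $(\beta^0,w)$ is *$\varepsilon$-admissible* if
$$
U(\beta^0,w)-f^*\le\varepsilon,\qquad \sum_i\frac{\|A_i\beta^*\|}{w_i}\le\frac mp,\qquad w_i\ge\max\{\|A_i\beta^0\|,\mu\}\quad\text{for all }i.
$$

Given such a pair, we smooth the $i$th norm by
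$$
\psi_i(x)=\min_{t\ge pw_i}\big\{\ell(x,t)-\mu\log(t/\mu)\big\}.
$$
The minimum is attained at
$$
t_i(x)=\max\Big\{pw_i,\ \mu+\sqrt{\mu^2+\|x\|^2}\Big\}.
$$
The function $\psi_i$ is convex, as a partial minimum of a jointly convex function. Freezing $t=t_i(x)$ gives a quadratic majorant that touches it at $x$. Hence $\nabla\psi_i(x)=x/t_i(x)$, and this gradient is $1/(pw_i)$-Lipschitz.

In dual form, this is Nesterov's smoothing with parameter $pw_i$, with a prox-function that turns into a logarithmic barrier near the unit sphere.

Put
$$
\Psi(\beta)=\sum_i\psi_i(A_i\beta),\qquad F=g+\Psi,\qquad \bar\beta=(1-p)\beta^*+p\beta^0,
$$
$$
\operatorname{Gap}(\beta)=g(\beta)-g(\bar\beta)+\langle\nabla\Psi(\beta),\beta-\bar\beta\rangle .
$$
This gap is used only in the analysis.

**Theorem 1 (Gap of the smoothed problem).** *Let $(\beta^0,w)$ be $\varepsilon$-admissible, with $\varepsilon\le2f(0)$. For any $\beta$, set $w_i^+=t_i(A_i\beta)$. Then*
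$$
U(\beta,w^+)-f^*+(1-p)\mu\sum_i\frac{\|A_i\beta^*\|}{w_i^+}\le\operatorname{Gap}(\beta)+2p\varepsilon.
\tag{3}
$$
*In particular, the right-hand side is non-negative. If it is at most $\varepsilon/2$, then $(\beta,w^+)$ is $\varepsilon/2$-admissible. Moreover,*
$$
F(\beta^0)-\inf F\le\varepsilon(1+\log y_0),\qquad\text{where } y_0=\frac{2f(0)}{p\varepsilon}.
\tag{4}
$$

*Proof.* Fix $i$, and let $x,x^0,x^*,\bar x$ be the images of $\beta,\beta^0,\beta^*,\bar\beta$ under $A_i$. Put
$$
t=t_i(x),\qquad \alpha=x/t,\qquad \rho=\tfrac12(1-\|\alpha\|^2),\qquad \bar t=(1-p)\|x^*\|+pw_i.
$$
Since $\bar t\ge pw_i$, the optimality of $t$ gives $(\rho-\mu/t)(t-\bar t)\le0$. Completing squares gives
$$
\langle\alpha,x^*\rangle+\rho\|x^*\|\le\|x^*\|,\qquad \langle\alpha,x^0\rangle+\rho w_i\le\ell(x^0,w_i).
$$
As $\ell(x,t)=\langle\alpha,x\rangle+\rho t$, we obtain
$$
\begin{aligned}
\ell(x,t)&=\langle\alpha,x-\bar x\rangle+\big(\langle\alpha,\bar x\rangle+\rho\bar t\,\big)+\rho(t-\bar t)\\
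&\le\langle\alpha,x-\bar x\rangle+(1-p)\|x^*\|+p\,\ell(x^0,w_i)+\mu-(1-p)\mu\frac{\|x^*\|}{t}.
\end{aligned}
$$
Sum over $i$, add $g(\beta)$, and use $g(\bar\beta)\le(1-p)g(\beta^*)+pg(\beta^0)$. Since $U(\beta^0,w)\le f^*+\varepsilon$ and $\mu m=p\varepsilon$, this proves (3).

If the right-hand side of (3) is at most $\varepsilon/2$, then $U(\beta,w^+)-f^*\le\varepsilon/2$, and the sum in (3) is at most $\varepsilon/(2(1-p)\mu)\le m/p$. The third condition of Definition 2 follows from the formula for $t_i$.

For (4), note that $w_i\ge\mu$ gives $F(\beta^0)\le U(\beta^0,w)\le f^*+\varepsilon$. For any $\beta$, write $U=U(\beta,w^+)$. Since $g\ge0$, we have $\sum_iw_i^+\le2U$. The inequality $\log y\le\log y_0+y/y_0-1$ then yields
$$
F(\beta)=U-\mu\sum_i\log\frac{w_i^+}{\mu}\ge U-p\varepsilon\Big(\frac U{f(0)}-1\Big)-p\varepsilon\log y_0 .
$$
The right-hand side is non-decreasing in $U$, because $p\varepsilon\le f(0)$. As $U\ge f^*$ and $f^*\le f(0)$, it is at least $f^*-p\varepsilon\log y_0$. ∎

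### 3.2. Convergence of the inner solver (Theorem 2)

Fix an $\varepsilon$-admissible pair $(\beta^0,w)$ with $\varepsilon\le2f(0)$. In this section and in Section 4, we measure $f$ and $w$ in units of $\varepsilon/P$, and $\beta$ in units of $\sqrt{2\varepsilon/(\lambda P)}$. This replaces the parameters as follows:
$$
\varepsilon\to P,\qquad\lambda\to2,\qquad L\to\frac{2L}\lambda,\qquad\Gamma\to\Gamma\sqrt{\frac{2P}{\lambda\varepsilon}}.
\tag{5}
$$
In these units, strong convexity gives
$$
\|\beta^0-\beta^*\|^2\le P,\qquad\|\beta^0-\beta^*\|_1\le P.
\tag{6}
$$

#### 3.2.1. Cluster coordinates

We build a graph on $\{1,\dots,P+1\}$. Each row $\omega_e(\beta_a-\beta_b)$ of $A_i$ contributes an edge $ab$ of capacity $c_e=\lceil|\omega_e|/w_i\rceil$. Each $j\le P$ is also joined to $P+1$ by an edge of capacity $1$. Since $w_i\ge\mu\ge p/d$, all capacities lie in $[1,1+d\Gamma/p]$.

Compute a congestion approximator $\mathcal C$. Replace each set that contains $P+1$ by its complement, and discard empty sets. This at most doubles the overlap, so $\mathcal C$ is a $\Lambda$-congestion approximator with $\Lambda=\widetilde O(1)$. Its sets, called *clusters*, satisfy
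$$
n_C\ge|C|\ge1,\qquad\sum_C|C|\le\Lambda P.
$$
We use the parametrization $\beta(\theta)=\beta^0+\sum_C\theta_C\mathbf 1_C$.

**Lemma 1.** *There is $\bar\theta$ with $\beta(\bar\theta)=\bar\beta$ and $\sum_Cn_C|\bar\theta_C|\le S:=3\Lambda d^2P/p$.*

*Proof.* Let $\Delta=\bar\beta-\beta^0=(1-p)(\beta^*-\beta^0)$, with $\Delta_{P+1}=0$. Linear programming duality gives
$$
\min\Big\{\sum_Cn_C|\theta_C|:\ \sum_C\theta_C\mathbf 1_C=\Delta\Big\}=\max\Big\{\langle y,\Delta\rangle:\ |\langle y,\mathbf 1_C\rangle|\le n_C\ \text{ for all }C\Big\}.
$$
Extend a feasible $y\in\mathbb R^P$ to a zero-sum demand by choosing $y_{P+1}$, and route it as in Definition 1. Summation by parts gives $\langle y,\Delta\rangle\le\Lambda\sum_{e=ab}c_e|\Delta_a-\Delta_b|$. By admissibility and (6),
$$
\sum_{e=ab}c_e|\Delta_a-\Delta_b|\le\sqrt d\sum_i\frac{\|A_i\beta^*\|+\|A_i\beta^0\|}{w_i}+(d+1)\|\Delta\|_1\le\frac{2\sqrt d\,m}p+2dP\le\frac{3d^2P}p .
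$$
The dual value is thus at most $S$, so the primal is feasible with value at most $S$. ∎

#### 3.2.2. Separating the loss

A cluster update must not require $\nabla g$. We therefore write $g$ as a Moreau envelope. Define
$$
\varphi(q)=\max_u\{g(u)-L\|u-q\|^2\},\qquad Q(\beta,q)=L\|\beta-q\|^2+\varphi(q),\qquad\pi(\beta)=\beta-\frac{\nabla g(\beta)}{2L}.
$$

**Lemma 2.** *The function $Q$ is convex and continuously differentiable. With $v=q-\pi(\beta)$,*
$$
Q(\beta,q)\ge g(\beta)+L\|v\|^2,\qquad Q(\beta,\pi(\beta))=g(\beta).
$$
*With two evaluations of $\nabla g$ on average, one can compute $\pi(\beta)$ and a random vector $\xi$ such that $\mathbb E\xi=\nabla_qQ(\beta,q)$ and $\|\xi\|\le4L\|v\|$.*

*Proof.* The function $\varphi(q)=\max_h\{g(q+h)-L\|h\|^2\}$ is a maximum of convex functions. In its definition, the maximand is strongly concave in $u$. The maximizer $u_\infty$ is the fixed point of the $\frac12$-contraction $u\mapsto q+\nabla g(u)/(2L)$. By Danskin's theorem, $\nabla\varphi(q)=2L(u_\infty-q)$, so $\nabla_qQ=2L(u_\infty-\beta)$.

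Taking $u=\beta+v$ and using $g(\beta+v)\ge g(\beta)+\langle\nabla g(\beta),v\rangle$ gives the inequality. If $v=0$, then $u_\infty=\beta$, which gives the equality.

Let $u_0=\beta,u_1,u_2,\dots$ be the iterates of the contraction. Then $u_1-u_0=v$ and $\|u_j-u_{j-1}\|\le2^{1-j}\|v\|$. Draw $j\ge1$ with probability $2^{-j}$ and return $\xi=2L\,2^j(u_j-u_{j-1})$. Its expectation telescopes to $2L(u_\infty-\beta)$. ∎

The inner solver works on the convex function
$$
G(\theta,q)=\Psi(\beta(\theta))+Q(\beta(\theta),q)\ \ge\ F(\beta(\theta)).
$$
Set
$$
K_0=4\sqrt L,\qquad K=4\sqrt{L+\Gamma/p},\qquad
\sigma_C=\frac1{n_C}\frac{\partial G}{\partial\theta_C}=\frac{\langle\mathbf 1_C,\nabla\Psi(\beta)+2L(\beta-q)\rangle}{n_C}.
$$
A row $e$ applied to $\mathbf 1_C$ gives $\pm\omega_e$ if its edge leaves $C$, and $0$ otherwise. Hence the Lipschitz constant of $\partial G/\partial\theta_C$ with respect to $\theta_C$ is at most
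$$
\sum_i\frac{\|A_i\mathbf 1_C\|^2}{pw_i}+2L|C|\le\Big(\frac\Gamma p+2L\Big)n_C\le K^2n_C.
\tag{7}
$$

#### 3.2.3. The solver and its rate

The solver runs in continuous time. Besides $(\theta,q)$, it keeps momentum variables $\zeta\in\mathbb R^{\mathcal C}$ and $z\in\mathbb R^P$. Each cluster has a random clock whose rate $r_C$ depends on the past and satisfies, at all times,
$$
\max\{2K\cosh\zeta_C,\ |\sigma_C|\}\le r_C\le2K\cosh\zeta_C+|\sigma_C|+2d\Lambda K.
\tag{8}
$$
Section 4 shows how to maintain such rates and simulate the process exactly. Let
$$
B=P(1+\log y_0)+S\operatorname{arsinh}S+2P,\qquad T=\frac B{pP}.
$$
When $1/p=\widetilde O(1)$, we have $B=\widetilde O(P)$ and $T=\widetilde O(1)$.

**Algorithm 1: INNER$(\beta^0,w,\varepsilon)$**

1. Change units as in (5) and compute $\mathcal C$. Set $\theta=\zeta=0$ and $q=z=\pi(\beta^0)$. Draw $T'$ uniformly in $[0,T]$.
2. Until time $T'$, let the state evolve as follows.
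   - Between jumps, $\dot\theta_C=\sinh\zeta_C-\theta_C$ and $\dot q=z-q$, while $\zeta$ and $z$ stay constant.
   - At rate $r_C$, evaluate $\sigma_C$, then set $\theta_C\leftarrow\theta_C-\sigma_C/K^2$ and $\zeta_C\leftarrow\zeta_C-\sigma_C/r_C$.
   - At rate $K_0$, draw $\xi$ as in Lemma 2, then set $q\leftarrow\pi(\beta(\theta))$ and $z\leftarrow z-\xi/K_0$.
3. Return $\beta=\beta(\theta)$ and $w^+=(t_i(A_i\beta))_i$, in the original units.

For the analysis, we let the process run until time $T$. Put $\bar\zeta_C=\operatorname{arsinh}\bar\theta_C$, $\bar q=\pi(\bar\beta)$ and $v=q-\pi(\beta(\theta))$. Define the non-negative quantities
$$
D_C=\cosh\zeta_C-\cosh\bar\zeta_C-\bar\theta_C(\zeta_C-\bar\zeta_C),
$$
$$
\mathcal E=G(\theta,q)-\inf F+\sum_Cn_CD_C+\tfrac12\|z-\bar q\|^2,\qquad
Y=\sum_C\frac{n_Cr_C\sigma_C^2}{8K^2}+\frac{K_0L}2\|v\|^2 .
$$

**Theorem 2 (Convergence of the inner solver).** *Suppose that $\mathcal C$ is a $\Lambda$-congestion approximator and $1/p=\widetilde O(1)$. Almost surely, there are finitely many jumps in $[0,T]$, and the output satisfies $\mathbb E\operatorname{Gap}(\beta)\le p\varepsilon$. Moreover,*
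$$
\mathbb E\int_0^T\mathcal E\,dt\le3BT,\qquad\mathbb E\int_0^TY\,dt\le3B,\qquad\mathbb E\int_0^T\sum_C|C|\,r_C\,dt=\widetilde O(KP).
\tag{9}
$$

*Proof.* The proof has four steps.

*Step 1: initially, $\mathcal E\le B$.* At time $0$ we have $G=F(\beta^0)$, so (4) bounds $G-\inf F$. Since $|\bar\theta_C|\le S$,
$$
D_C\le\bar\theta_C\bar\zeta_C\le|\bar\theta_C|\operatorname{arsinh}S,
$$
and Lemma 1 gives $\sum_Cn_CD_C\le S\operatorname{arsinh}S$. Finally, $\pi$ is $\frac32$-Lipschitz, so $\|\pi(\beta^0)-\bar q\|\le2\sqrt P$ by (6).

*Step 2: the expected rate of change of $\mathcal E$.* The motion between jumps contributes
$$
\sum_Cn_C\sigma_C(\sinh\zeta_C-\theta_C)+\langle\nabla_qG,z-q\rangle.
\tag{10}
$$

By (7), a jump of cluster $C$ lowers $G$ by at least $n_C\sigma_C^2/(2K^2)$. By (8), it moves $\zeta_C$ by at most $1$, so $\cosh\zeta_C$ grows by a factor less than $3$ along the move. Taylor's formula bounds the change of $D_C$ by
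$$
-(\sinh\zeta_C-\bar\theta_C)\frac{\sigma_C}{r_C}+\frac32\cosh\zeta_C\,\frac{\sigma_C^2}{r_C^2}.
$$
The last term is at most $3\sigma_C^2/(8K^2)$, because $r_C^2\ge4K^2\cosh\zeta_C$. After multiplication by their rate, the jumps of $C$ contribute at most
$$
-n_C\sigma_C(\sinh\zeta_C-\bar\theta_C)-\frac{n_Cr_C\sigma_C^2}{8K^2}.
\tag{11}
$$

By Lemma 2, a jump of $(q,z)$ lowers $G$ by at least $L\|v\|^2$. Since $K_0^2=16L$, these jumps contribute at most
$$
-K_0L\|v\|^2-\langle\nabla_qG,z-\bar q\rangle+\frac{8L^2\|v\|^2}{K_0}=-\langle\nabla_qG,z-\bar q\rangle-\frac{K_0L}2\|v\|^2.
\tag{12}
$$

The momentum variables cancel in the sum of (10), (11) over all $C$, and (12). What remains is $-\langle\nabla G,(\theta-\bar\theta,q-\bar q)\rangle-Y$. By the convexity of $Q$ and Lemma 2,
$$
\langle\nabla G,(\theta-\bar\theta,q-\bar q)\rangle\ge\langle\nabla\Psi(\beta),\beta-\bar\beta\rangle+Q(\beta,q)-Q(\bar\beta,\bar q)\ge\operatorname{Gap}(\beta).
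$$
The expected rate of change of $\mathcal E$ is therefore at most $-\operatorname{Gap}(\beta)-Y$.

*Step 3: the total rate.* The inequality $y\le e^{y-1}$ gives
$$
\bar\theta_C(\zeta_C-\bar\zeta_C)\le\sinh|\bar\zeta_C|\,\big(|\zeta_C|-|\bar\zeta_C|\big)\le\tfrac12e^{|\zeta_C|-1}\le\tfrac12\cosh\zeta_C .
$$
Hence $\cosh\zeta_C\le2D_C+2\cosh\bar\zeta_C\le2(D_C+1+|\bar\theta_C|)$. Also,
$$
|\sigma_C|\le K+\frac{\sigma_C^2}K\le K+\frac{r_C\sigma_C^2}{2K^2}.
$$
Insert both bounds into (8), and use $|C|\le n_C$ and Lemma 1:
$$
\sum_C|C|\,r_C\le4K(\mathcal E+\Lambda P+S)+4Y+3d\Lambda^2KP.
\tag{13}
$$

*Step 4: integration.* Let $\tau_n$ be the time of the $n$th jump. Up to $\tau_n$, the state and the rates are bounded by deterministic constants, so Dynkin's formula applies. Steps 1 and 2 give, for $t\le T$,
$$
\mathbb E\,\mathcal E(t\wedge\tau_n)+\mathbb E\int_0^{t\wedge\tau_n}\big(\operatorname{Gap}+2pP+Y\big)\,ds\le B+2pPT=3B.
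\tag{14}
$$
Here $\operatorname{Gap}+2pP\ge0$, by Theorem 1.

By (13) and (14), the expected number of jumps before $T\wedge\tau_n$ is bounded uniformly in $n$. Thus, almost surely, $\tau_n>T$ for large $n$. Letting $n\to\infty$ in (14), Fatou's lemma and (13) give (9). Since $T'$ is uniform and independent of the process, we also get
$$
\mathbb E\operatorname{Gap}(\beta)+2pP\le3B/T=3pP.
$$
As $\varepsilon=P$ in the present units, this is the claim. ∎

### 3.3. Convergence rate of the continuation (Theorem 3)

We may assume $0<\varepsilon\le f(0)$, since otherwise $\beta=0$ is accurate enough.

**Algorithm 2: Continuation**

1. Set $J=\lceil\log_2(2f(0)/\varepsilon)\rceil$, $p=1/(18J)$ and $\varepsilon_k=2^{1-k}f(0)$.
2. Set $\beta^{(0)}=0$ and $w_i^{(0)}=f(0)/m$ for all $i$.
3. For $k=0,\dots,J-1$, set $(\beta^{(k+1)},w^{(k+1)})=\mathrm{INNER}(\beta^{(k)},w^{(k)},\varepsilon_k)$.
4. Return $\beta^{(J)}$.

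Lemma 3, in Section 4, gives two bounds on the expected cost of a call. If a call exceeds $1/p$ times either bound, we stop and return $0$.

**Theorem 3 (Convergence of the continuation).** *Under (A1) and (A2), the following statements hold.*

*(i) With probability at least $1/2$, we have $f(\beta^{(k)})-f^*\le\varepsilon_k$ for all $k\le J$. In particular, $f(\beta^{(J)})-f^*\le\varepsilon$.*

*(ii) Algorithm 2 evaluates $\nabla g$ at most $\widetilde O(\sqrt{L/\lambda})$ times.*

*(iii) The number of its other operations is*
$$
\widetilde O\left(P\left[\sqrt{\frac L\lambda}+\Big(\frac{\Gamma^2P}{\lambda\varepsilon}\Big)^{1/4}\right]\right).
$$

*(iv) Allow $\lambda=0$, with no uniqueness assumption, and let $R>0$ be a known bound on the norm of some minimizer. Then precision $\varepsilon$ is reached, with probability at least $1/2$, using $\widetilde O(1+R\sqrt{L/\varepsilon})$ gradients and*
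$$
\widetilde O\left(P\left[1+R\sqrt{\frac L\varepsilon}+\Big(\frac{\Gamma\sqrt P\,R}\varepsilon\Big)^{1/2}\right]\right)
$$
*other operations. Here $\varepsilon/R^2$ replaces $\lambda$ inside the logarithms.*

Keeping the best of $\lceil\log_2(1/\delta)\rceil$ independent runs raises the success probability to $1-\delta$. For TV with $\kappa=O(\gamma)$, statement (iv) replaces the first term of (2) by its square root.

#### 3.3.1. Proof of statement (i)

The initial pair is $\varepsilon_0$-admissible. Indeed,
$$
U(0,w^{(0)})=\tfrac32f(0)\le\varepsilon_0,\qquad\sum_i\frac{\|A_i\beta^*\|}{w_i^{(0)}}\le\frac{mf^*}{f(0)}\le m,\qquad w_i^{(0)}\ge\frac{p\varepsilon_0}m.
$$
Suppose that the $k$th pair is $\varepsilon_k$-admissible. The next call can fail in three ways.

- The family $\mathcal C$ is not a congestion approximator. This has probability at most $p$.
- The family is valid, but a cost limit is exceeded. By Markov's inequality, this has probability at most $2p$.
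- The family is valid, but $\operatorname{Gap}+2p\varepsilon_k>\varepsilon_k/2$ at the output. This variable is non-negative by Theorem 1 and has mean at most $3p\varepsilon_k$ by Theorem 2. The probability is therefore at most $6p$.

If none of these occurs, the next pair is $\varepsilon_{k+1}$-admissible by Theorem 1. All pairs are thus admissible with probability at least $1-9pJ=1/2$. The claim follows from $f\le U$. ∎

#### 3.3.2. Proof of statements (ii) and (iii)

There are $J=\widetilde O(1)$ calls, each with $\varepsilon_k\ge\varepsilon$. By (5), in the original units,
$$
K_0=4\sqrt{\frac{2L}\lambda},\qquad K=4\left(\frac{2L}\lambda+\frac\Gamma p\sqrt{\frac{2P}{\lambda\varepsilon_k}}\right)^{1/2}=\widetilde O\left(\sqrt{\frac L\lambda}+\Big(\frac{\Gamma^2P}{\lambda\varepsilon}\Big)^{1/4}\right).
$$
The cost limits allow $\widetilde O(K_0)$ gradients and $\widetilde O(KP)$ other operations per call. ∎

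#### 3.3.3. Proof of statement (iv)

Apply (i)–(iii), with precision $\varepsilon/2$, to $\tilde f(\beta)=f(\beta)+\varepsilon\|\beta\|^2/(2R^2)$. We may take $\varepsilon/R^2$ as its ridge parameter and $L+\varepsilon/R^2$ as its Lipschitz constant. On success,
$$
f(\beta)\le\tilde f(\beta)\le\min\tilde f+\varepsilon/2\le f^*+\varepsilon.
$$
Substituting the two parameters into (ii) and (iii) gives the stated costs. ∎

## 4. Technical details of the inner solver

We use the units and the hypotheses of Theorem 2. All the $\sigma_C$ vary continuously, and we cannot afford to recompute them at every jump. We derive the rates from copies of the variables that are refreshed only when needed.

**Lemma 3.** *Algorithm 1 can be simulated exactly, with rates that satisfy (8), using $\widetilde O(K_0)$ evaluations of $\nabla g$ and $\widetilde O(KP)$ other operations in expectation.*

*Proof.*

**The rates.** Keep copies $\hat\theta$ and $\hat q$ of $\theta$ and $q$.

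- Refresh $\hat\theta_C$ after each jump of $C$, and whenever $|\theta_C-\hat\theta_C|$ reaches $1/K$.
- Refresh $\hat q_j$ after each jump of $q$, and whenever $|q_j-\hat q_j|$ reaches $1/K_0$.

Let $\hat\beta=\beta(\hat\theta)$, and let $\hat\sigma_C$ be the value of $\sigma_C$ at $(\hat\theta,\hat q)$. Then $\|\beta-\hat\beta\|_\infty\le\Lambda/K$, so $\|A_i(\beta-\hat\beta)\|\le2\sqrt d\,\Gamma\Lambda/K$. Since $\sum_i\|A_i\mathbf 1_C\|/w_i\le n_C$ and $|C|\le n_C$,
$$
|\sigma_C-\hat\sigma_C|\le\frac{2\sqrt d\,\Gamma\Lambda}{pK}+2L\Big(\frac\Lambda K+\frac1{K_0}\Big)\le d\Lambda K.
$$
Consequently, the rates
$$
r_C=2K\cosh\zeta_C+|\hat\sigma_C|+d\Lambda K
$$
satisfy (8). They are constant between *events*, by which we mean jumps and refreshes.

**The cost of an event.** Between its own jumps, each $\theta_C$ and each $q_j$ solves $\dot u=a-u$ with $a$ constant. Its current value and its next refresh time thus have closed forms.

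We keep all refresh times and all exponential clock times in a priority queue. When a rate changes, we redraw its clock. This is exact, because the exponential law is memoryless.

We also store $\hat\beta$, the vector $\nabla\Psi(\hat\beta)+2L(\hat\beta-\hat q)$, and all $\hat\sigma_C$. Changing $\hat\theta_C$ affects $O(d^2|C|)$ entries of this vector, and each entry belongs to at most $\Lambda$ clusters. Computing the exact $\sigma_C$ at a jump needs $O(d^2|C|)$ entries of $\beta$, each a sum of at most $\Lambda+1$ terms. The costs are therefore:

- $\widetilde O(|C|)$ for a jump or a refresh of cluster $C$;
- $\widetilde O(1)$ for a refresh of one $\hat q_j$;
- $\widetilde O(P)$ and two gradients, on average, for a jump of $(q,z)$.

The initialization costs $\widetilde O(P)$ and one gradient.

**Jumps.** The expected number of jumps of $(q,z)$ is at most $K_0T=\widetilde O(K_0)$. This proves the gradient bound. As $K_0\le K$, these jumps cost $\widetilde O(KP)$ other operations in expectation. By (9), so do the cluster jumps.

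**Refreshes between jumps.** Suppose that $u(0)=0$ and that $\dot u=a(t)-u$ between jumps. Then $\frac d{dt}|u|\le|a|-|u|$ almost everywhere, so $\int|u|\le\int|a|+\sum|\text{jumps of }u|$. It follows that
$$
\int_0^T|\dot u|\,dt\le2\int_0^T|a|\,dt+\sum|\text{jumps of }u|.
\tag{15}
$$

Apply (15) to $u=\theta_C$. The number of refreshes of $\hat\theta_C$ between jumps is at most
$$
K\int_0^T|\dot\theta_C|\,dt\le2K\int_0^T\cosh\zeta_C\,dt+\sum_{\text{jumps of }C}\frac{|\sigma_C|}K\le\int_0^Tr_C\,dt+\sum_{\text{jumps of }C}\Big(1+\frac{\sigma_C^2}{K^2}\Big).
$$
Multiply by $|C|$, sum over $C$ and take expectations. By (9), the result is at most
$$
2\,\mathbb E\int_0^T\sum_C|C|\,r_C\,dt+8\,\mathbb E\int_0^TY\,dt=\widetilde O(KP).
$$

Next, apply (15) to the coordinates of $q-\pi(\beta^0)$. The total number of refreshes of the $\hat q_j$ between jumps is at most
$$
2K_0\int_0^T\|z-\pi(\beta^0)\|_1\,dt+\sum_{\text{jumps of }q}K_0\|v\|_1 .
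$$
Here
$$
\|z-\pi(\beta^0)\|_1\le\sqrt P\,\big(\|z-\bar q\|+2\sqrt P\big)\le\mathcal E+3P,\qquad K_0\|v\|_1\le P+4L\|v\|^2.
$$
By (9), the expected number is at most
$$
6K_0T(B+P)+K_0TP+8\,\mathbb E\int_0^TY\,dt=\widetilde O(K_0P).
$$
This accounts for all events. ∎
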